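# The Distance from Σ₂ of Index Sets of Identifiable Supersets

Claude

*Autonomous unpublished manuscript*

Let $h$ be a nondecreasing recursive function. We prove that the following holds if and only if $h$ is unbounded: every identifiable set of partial recursive functions is included in an identifiable set whose index set is the symmetric difference of a $\Sigma_2$ set and an $h$-r.e. set. This strictly improves the bound of Brandt (1986), which is a difference of two $\Sigma_2$ sets. A single identifiable set refutes all bounded $h$, and among the index sets of its identifiable supersets none has least many-one degree. In the last part we show that for sets of total functions a $\Pi_1$ set can take the place of the $h$-r.e. set, while in general a $\Sigma_1$ set cannot.

## Introduction

No inductive inference machine identifies all recursive functions (Gold, 1967), and a machine built for a given set $M$ will usually identify other functions as well. One may therefore ask how simple an identifiable superset of $M$ can be made. Following Klette (1976) and Brandt (1986), we measure simplicity by the index set. Brandt shows that every identifiable set of partial recursive (p.r.) functions is included in one whose index set is a difference of two $\Sigma_2$ sets, and hence lies in $\Sigma_3\cap\Pi_3$. She also presents an identifiable set with index set outside $\Sigma_2\cup\Pi_2$, but does not consider its supersets. Later work (Beros, 2014; Beros, Gao, and Zilles, 2016) classifies the problem whether a given family is learnable or teachable. We know of no earlier improvement of Brandt's bound.

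A difference of two $\Sigma_2$ sets can be written as a symmetric difference of two $\Sigma_2$ sets. We shall show that, for a suitable superset, one of the two can be replaced by a set having a recursive approximation with at most $h(i)$ changes at argument $i$. Here $h$ is any prescribed nondecreasing unbounded recursive function (Theorem 1). The gain is strict, and it requires enlarging the given set, since Brandt's bound is attained by an identifiable set (Theorem 2).

No constant number of changes suffices. We exhibit an identifiable set all of whose identifiable supersets have index sets that are hard for every constant level (Theorem 3). None of these index sets has least many-one degree (Theorem 4). The paper ends with sets of total functions. For them a $\Pi_1$ correction of a $\Sigma_2$ set always suffices, and a $\Sigma_1$ correction does not (Theorem 5).

The upper bound combines two known methods. One is the search for a locking sequence of Blum and Blum (1975). The other is identification from an upper bound on an index by amalgamating programs (Freivalds and Wiehagen, 1979; see also Case and Smith, 1983). Our step is to make the machine produce such a bound itself, in such a way that it can converge wrongly on $\phi_i$ only if there is a locking sequence whose number is small compared with $i$. Comparing an index with a quantity read off the function is an idea that goes back to Friedberg (1958) and is studied by Hoyrup and Rojas (2017).

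## Basic Notations and Definitions

For recursion theory we refer to Rogers (1967). We write $\mathbf P$ for the p.r. functions, $\mathbf R$ for the total ones, $(\phi_i)$ for an acceptable enumeration of $\mathbf P$, and $W_i=\mathrm{Dom}(\phi_i)$. The finite part of $W_i$ enumerated in $s$ steps is $W_{i,s}$, and **HALT** is the halting problem. Functions are identified with their graphs. By padding, we fix a recursive $\pi$, strictly increasing in its second argument, with $\phi_{\pi(e,n)}=\phi_e$.

For $M\subseteq\mathbf P$ let $\mathrm{Ind}(M)=\{i:\phi_i\in M\}$. The recursion theorem gives
$$\overline{\mathrm{Ind}(M)}\not\le_m \mathrm{Ind}(M). \tag{1}$$

The notions of inference are those of Brandt (1986). An **enumeration** of $f\in\mathbf P$ is an infinite sequence $\mathbf f$ over $\mathbf N^2\cup\{*\}$ in which exactly the pairs of $f$ occur. Its initial part of length $s$ is $\mathbf f^s$. We fix enumerations $\mathbf e_i$ of $\phi_i$ that are recursive uniformly in $i$.

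An inductive inference machine (INM) $m$ reads such a sequence and outputs an infinite sequence of numbers. It **identifies** $f$ if on every enumeration of $f$ it converges to some $z$ with $f\subseteq\phi_z$. The set of p.r. functions identified by $m$ is $M_m$, and the sets of this form are called **identifiable**. The machine is **sharp** if, for each p.r. $f\notin M_m$, it either diverges on all enumerations of $f$ or converges on each of them to some $z$ with $f\not\subseteq\phi_z$. In this case $M_m$ is **sharply identifiable**.

Let $C$ be the set of finite sequences $c$ over $\mathbf N^2\cup\{*\}$ whose pairs form a function, denoted by $\mathrm{graph}(c)$. Let $(c_j)$ be an effective enumeration of $C$. We write $c\subseteq f$ for $\mathrm{graph}(c)\subseteq f$, and $c\le c'$ if $c$ is an initial part of $c'$. The last output of $m$ after reading $c$ and before reading further is $m[c]$, or $0$ if there is none. This is a recursive function of $c$. If $m$ converges to $z$ on $\mathbf f$, then $m[\mathbf f^s]=z$ for almost all $s$. The machines we construct make one output for each input.

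A sequence $c$ is **$m$-convergent** (or locking) for $f$ if $c\subseteq f$ and $m[c']=m[c]$ whenever $c\le c'\subseteq f$. Let $\kappa_m(f)$ be the least $j$ such that $c_j$ is $m$-convergent for $f$, and $\infty$ if there is none. We use the following fact.

(2) *If $f\in M_m$, then $\kappa_m(f)<\infty$, and $f\subseteq\phi_{m[c]}$ for every $c$ that is $m$-convergent for $f$.*

The first assertion is due to Blum and Blum (1975). The second follows by continuing $c$ to an enumeration of $f$.

Next we define the classes in which our index sets will be placed. As in Hay (1974), $\Sigma_{2,2}$ consists of the differences of two $\Sigma_2$ sets. For recursive $h$, a set $U$ is **$h$-r.e.** if its characteristic function is $\lim_s u(i,s)$ for a recursive $0$-$1$-valued $u$ such that $u(i,0)=0$ and $u(i,s+1)\ne u(i,s)$ for at most $h(i)$ values of $s$ (compare Ershov, 1968). With $\triangle$ denoting symmetric difference, put
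$$\Gamma_h=\{S\triangle U:\ S\in\Sigma_2,\ U\text{ is }h\text{-r.e.}\}.$$
For the constant function with value $k$ we write $\Gamma_k$. Thus $\Gamma_0=\Sigma_2$, and $\Gamma_1$ consists of the sets $S\triangle V$ with $S\in\Sigma_2$ and $V\in\Sigma_1$. Such Boolean combinations of different arithmetical levels are the subject of the fine hierarchy of Selivanov (1995); we need no results about it.

Every $h$-r.e. set $U$ is in $\Sigma_2\cap\Pi_2$. Moreover $S\triangle U=(S\cup U)-(S\cap U)$, and the complement of this set is $S\triangle\overline U$. Hence:

(3) *If $X\in\Gamma_h$, then both $X$ and $\overline X$ are in $\Sigma_{2,2}$. If $X\in\Gamma_k$, then $\overline X\in\Gamma_{k+1}$.*

Finally, let
$$Q_k=\{\langle u,a\rangle:\ \min(|W_u|,k)\text{ is even}\iff W_a\text{ is finite}\}.$$
Every $S\triangle U\in\Gamma_k$ is many-one reducible to $Q_k$. Given $i$, choose $u$ so that $|W_u|$ is the number of changes in the approximation to $U$ at $i$, and choose $a$ so that $W_a$ is finite exactly if $i\in S$. This reduction is obtained effectively from a $\Sigma_2$ definition of $S$ and the approximation to $U$.

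## An Upper Bound

In this section we show that every identifiable set has a sharply identifiable superset with index set in $\Gamma_h$, provided that the recursive function $h$ is nondecreasing and unbounded.

Call $\lambda:\mathbf P\to\mathbf N\cup\{\infty\}$ a **limit functional** if there is a recursive $\hat\lambda:C\to\mathbf N$ with $\lim_s\hat\lambda(\mathbf f^s)=\lambda(f)$ for every $f\in\mathbf P$ and every enumeration $\mathbf f$ of $f$. The limit $\infty$ means that the values tend to infinity.

**LEMMA 1.** *For every limit functional $\lambda$ there is a sharp INM $m'$ with the following properties.*

(a) *If $\lambda(f)<\infty$ and $f\subseteq\phi_j$ for some $j\le\lambda(f)$, then $f\in M_{m'}$.*

(b) *$\mathrm{Ind}(M_{m'})=F-E$, where $F=\{i:\lambda(\phi_i)<\infty\}$ and $E\subseteq F$ are index sets in $\Sigma_2$, and $\lambda(\phi_i)<i$ for all $i\in E$.*

(c) *If $U\in\Sigma_2\cap\Pi_2$ and $\{i:\lambda(\phi_i)<i\}\subseteq U\subseteq F$, then $\mathrm{Ind}(M_{m'})\triangle U\in\Sigma_2$.*

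*Proof.* For a finite set $J$ let $\mathrm{am}(J)$ be an index, computed from $J$, of the following function: on argument $x$, run all $\phi_j(x)$ with $j\in J$ in parallel and return the first value found.

After reading a sequence $c$ of length $s$, the machine $m'$ computes $n=\hat\lambda(c)$. It then forms the set $J$ of those $j\le n$ for which there is no pair $(x,y)$ in $c$ such that $\phi_j(x)$ halts within $s$ steps with a value other than $y$. It outputs $\pi(\mathrm{am}(J),n)$.

If $\lambda(f)=\infty$, the outputs tend to infinity on every enumeration of $f$, because $\pi(e,n)\ge n$. If $\lambda(f)<\infty$, then on every enumeration $J$ is eventually equal to
$$J_f=\{j\le\lambda(f):\ \phi_j\cup f\text{ is a function}\},$$
and $m'$ converges to $\pi(\mathrm{am}(J_f),\lambda(f))$. This behaviour does not depend on the enumeration, so $m'$ is sharp.

(a) Let $x\in\mathrm{Dom}(f)$. The given $j$ lies in $J_f$, so at least one of the parallel computations on $x$ halts. Each one that halts returns $f(x)$. Hence $f\subseteq\phi_{\mathrm{am}(J_f)}$.

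(b) We have $\mathrm{Ind}(M_{m'})\subseteq F$. Put $E=F-\mathrm{Ind}(M_{m'})$. As in Theorem 1 of Brandt (1986),
$$i\in F\iff\exists z,s\ \forall t\ge s\ \big(m'[\mathbf e_i^t]=z\big),$$
$$i\in E\iff\exists z,s,x,y\ \Big(\forall t\ge s\ \big(m'[\mathbf e_i^t]=z\big)\wedge(x,y)\in\phi_i\wedge(x,y)\notin\phi_z\Big).$$
So both sets are in $\Sigma_2$. If $i\le\lambda(\phi_i)<\infty$, then (a) applies with $j=i$, and $i\notin E$.

(c) By (b), $E\subseteq U\subseteq F$. Therefore $(F-E)\triangle U=E\cup(F-U)$, which is in $\Sigma_2$. ∎

Now let $m$ be an INM and $b$ a total **HALT**-recursive function. Define
$$\lambda_b(f)=\begin{cases}\max\{k,\ m[c_k],\ b(k)\}&\text{if }\kappa_m(f)=k<\infty,\\ \infty&\text{if }\kappa_m(f)=\infty.\end{cases}$$

**LEMMA 2.** (a) *$\lambda_b$ is a limit functional, and the machine $m_b$ assigned to it by Lemma 1 satisfies $M_m\subseteq M_{m_b}$.*

(b) *For recursive $\eta$, the set $\{i:\kappa_m(\phi_i)<\eta(i)\}$ is $2\eta$-r.e., uniformly in an index of $\eta$.*

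*Proof.* For $c\in C$ of length $s$, say that $j$ is *alive* at $c$ if $j<s$, $c_j\subseteq\mathrm{graph}(c)$, and there is no $t<s$ with $c_j\le c_t\subseteq\mathrm{graph}(c)$ and $m[c_t]\ne m[c_j]$. This is decidable.

Let $\mathbf f$ be an enumeration of $f$. The numbers $s$ for which $j$ is alive at $\mathbf f^s$ form an interval, possibly empty, which does not contain $0$. This interval is infinite exactly if $c_j$ is $m$-convergent for $f$.

(a) Let $k(c)$ be the least $j$ alive at $c$, or the length of $c$ if there is none. Then $\lim_s k(\mathbf f^s)=\kappa_m(f)$. By the limit lemma, $b(k)=\lim_s b_s(k)$ for a recursive approximation. For $c$ of length $s$ put
$$\hat\lambda(c)=\max\{k(c),\ m[c_{k(c)}],\ b_s(k(c))\}.$$
This shows that $\lambda_b$ is a limit functional. If $f\in M_m$, then by (2) the number $k=\kappa_m(f)$ is finite and $f\subseteq\phi_{m[c_k]}$. Since $m[c_k]\le\lambda_b(f)$, Lemma 1(a) gives $f\in M_{m_b}$.

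(b) Let $u(i,s)=1$ if some $j<\eta(i)$ is alive at $\mathbf e_i^s$, and $u(i,s)=0$ otherwise. The set $\{s:u(i,s)=1\}$ is a union of $\eta(i)$ intervals not containing $0$. Thus $u(i,\cdot)$ starts at $0$, changes at most $2\eta(i)$ times, and has the required limit. ∎

**THEOREM 1.** *Let $h$ be recursive, nondecreasing and unbounded. Every identifiable set $M$ is included in a sharply identifiable set $M'$ with $\mathrm{Ind}(M')\in\Gamma_h$.*

*Proof.* Let $M=M_m$ and $\eta(i)=\lfloor h(i)/2\rfloor$. Let $b(k)$ be the least $i$ with $\eta(i)>k$. Put $M'=M_{m_b}$ and
$$U=\{i:\kappa_m(\phi_i)<\eta(i)\}.$$
By Lemma 2, $M\subseteq M'$ and $U$ is $h$-r.e.

We check the hypothesis of Lemma 1(c). If $i\in U$, then $\lambda_b(\phi_i)<\infty$. If $\lambda_b(\phi_i)<i$, then $k=\kappa_m(\phi_i)$ is finite and $b(k)<i$. It follows that $\eta(i)\ge\eta(b(k))>k$, so $i\in U$.

Hence $S=\mathrm{Ind}(M')\triangle U$ is in $\Sigma_2$, and $\mathrm{Ind}(M')=S\triangle U\in\Gamma_h$. ∎

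By (3) we obtain:

**COROLLARY 1.** *Every identifiable set is included in a sharply identifiable set $M'$ such that both $\mathrm{Ind}(M')$ and its complement are in $\Sigma_{2,2}$.*

Theorem 1 of Brandt (1986) places the index set of every sharply identifiable set in $\Sigma_{2,2}$. The example given there is not complete for this class. We now give one that is. With $\max\emptyset=0$, let
$$L_0=\{f\in\mathbf P:\ \mathrm{range}(f)\text{ is finite and }f\subseteq\phi_{\max\mathrm{range}(f)}\}.$$

**THEOREM 2.** *$L_0$ is sharply identifiable and $\mathrm{Ind}(L_0)$ is $\Sigma_{2,2}$-complete. Consequently $\mathrm{Ind}(L_0)$ lies in no class $\Gamma_h$.*

*Proof.* The machine that outputs the largest function value seen so far is sharp and identifies exactly $L_0$. Hence $\mathrm{Ind}(L_0)\in\Sigma_{2,2}$.

Every set in $\Sigma_{2,2}$ reduces to $\{\langle a,a'\rangle:W_a\text{ finite and }W_{a'}\text{ infinite}\}$. Given $a$ and $a'$, the recursion theorem effectively yields an $e$ such that $\phi_e$ is the restriction to $\{x:x<|W_{a'}|\}$ of the total function
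$$f(x)=\pi(e,|W_{a,x}|).$$
The range of $f$ is finite exactly if $W_a$ is finite. All values of $f$ are indices of $\phi_e$, and $f\subseteq\phi_e$ exactly if $W_{a'}$ is infinite. So an index of $f$ provides the reduction.

By (1), the complement of $\mathrm{Ind}(L_0)$ is not in $\Sigma_{2,2}$. The last assertion now follows from (3). ∎

Thus each $\Gamma_h$ is a proper subclass of $\Sigma_{2,2}$, and the passage to a superset in Theorem 1 cannot be avoided even if $M$ is sharply identifiable.

## A Lower Bound

In this section we show that Theorem 1 fails for every bounded $h$. Let $M_0$ consist of the empty function and all nonempty $f\in\mathbf P$ for which $p=\min\mathrm{Dom}(f)$ satisfies one of the following:

(i) $p$ is even and $f$ is finite;

(ii) $p$ is odd and $f\subseteq\phi_{f(p)}$.

Like Brandt's example, $M_0$ joins a set identifiable by enumeration to a set of self-describing functions. Here, however, adding a smaller argument can move a function between the two parts repeatedly.

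The set $M_0$ is sharply identifiable. If the least argument seen so far is an odd number $p$, the machine outputs $f(p)$. Otherwise it outputs a canonical index of the finite function seen so far.

The next lemma carries out one move between the two parts. It keeps all the functions it produces inside a single p.r. function, which allows the lemma to be applied again.

**LEMMA 3.** *Let $m$ be an INM with $M_0\subseteq M_m$. Let $p\in\mathbf N$, let $G\in\mathbf P$, and let $Z$ be an infinite recursive set disjoint from $\mathrm{Dom}(G)$. Suppose that all elements of $\mathrm{Dom}(G)\cup Z$ exceed $p$. Then there are a p.r. function $H\supseteq G$ with*
$$\mathrm{Dom}(H)\subseteq\mathrm{Dom}(G)\cup Z\cup\{p\}$$
*and a uniformly p.r. family $g_{\tau,a}$, indexed by finite functions $\tau$ and numbers $a$, such that for all $a$ and all finite $\tau\subseteq G$:*

(a) *$\tau\subseteq g_{\tau,a}\subseteq H$;*

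(b) *if $p$ is even, then $g_{\tau,a}\in M_m$ if and only if $W_a$ is finite;*

(c) *if $p$ is odd, then $g_{\tau,a}\in M_m$ if and only if $W_a$ is infinite.*

*Indices for $H$ and for the family can be found recursively in* **HALT** *from $p$, an index of $G$, and a decision procedure for $Z$.*

*Proof.* The function $g_{\tau,a}$ remains empty until $\tau\subseteq G$ has been confirmed. So we need only describe it for $\tau\subseteq G$.

*Case 1: $p$ is even.* Split $Z$ effectively into disjoint infinite sets $Z_{\tau,a}$. For given $\tau$ and $a$, let $d_0\in C$ list $\tau\cup\{(p,0)\}$.

Suppose $d_n$ is defined. Wait until $|W_a|>n$, and take the least $w\in Z_{\tau,a}$ not yet used. Search for $v\in\{0,1\}$ and $t\in\mathbf N$ such that
$$d_{n+1}=d_n\cdot\langle(w,v),\underbrace{*,\dots,*}_{t}\rangle\quad\text{satisfies}\quad m[d_{n+1}]\ne m[d_n].$$
The search succeeds. Indeed, both functions $\mathrm{graph}(d_n)\cup\{(w,v)\}$ belong to $M_0$. If the search failed, $\phi_{m[d_n]}$ would extend both of them, although they differ at $w$.

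Let $g_{\tau,a}=\bigcup_n\mathrm{graph}(d_n)$. If $W_a$ is finite, this is a finite function with least argument $p$, so it lies in $M_0$. If $W_a$ is infinite, the $d_n$ form an enumeration of $g_{\tau,a}$ on which $m$ diverges.

Let $H$ be the union of $G$ and all $g_{\tau,a}$. This set is r.e., and it is single-valued because the sets $Z_{\tau,a}$ are disjoint. The construction is effective.

*Case 2: $p$ is odd.* Let $w:\mathbf N^3\to Z$ be a recursive bijection, and put
$$B_j=\{(w(j,a,y),0):a,y\in\mathbf N\}.$$
We enumerate a function $\psi$. By the recursion theorem we may use an index $e$ of $\psi$. We enumerate $G\cup\{(p,e)\}$ into $\psi$, and for each $j$ we run a procedure that controls $\psi$ on $\mathrm{Dom}(B_j)$.

At each stage $s\ge j$, unless it has stopped, procedure $j$ performs the first applicable instruction below. Here $\psi_s$ is the finite part of $\psi$ enumerated so far.

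1. If some $x\le s$ lies in $\mathrm{Dom}(B_j)-\mathrm{Dom}(\psi_s)$ and $\phi_{m[c_j]}(x)$ halts with value $0$ within $s$ steps, put $(x,1)$ into $\psi$ for the least such $x$, and stop forever.
2. If some $t\le s$ satisfies $c_j\le c_t\subseteq\psi_s\cup B_j$ and $m[c_t]\ne m[c_j]$, put the pairs of $c_t$ into $\psi$ for the least such $t$, and stop forever.
3. Put $(w(j,a,y),0)$ into $\psi$ for all $a\le s$ and $y<|W_{a,s}|$.

Procedure $j$ adds new pairs only on $\mathrm{Dom}(B_j)$. It adds only the value $0$, except possibly once at a new argument, after which it stops. So $\psi$ is single-valued. Its least argument is $p$, and $\psi(p)=e$. Hence every p.r. $f\subseteq\psi$ with $p\in\mathrm{Dom}(f)$ belongs to $M_0$. In particular $\psi\in M_m$.

Let $j=\kappa_m(\psi)$ and $z=m[c_j]$. By (2), $j$ is finite and $\psi\subseteq\phi_z$. Procedure $j$ never stops: instruction 1 would contradict $\psi\subseteq\phi_z$, and instruction 2 would contradict the $m$-convergence of $c_j$ for $\psi$. We draw three conclusions.

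* On $\mathrm{Dom}(B_j)$, the function $\psi$ consists exactly of the pairs $(w(j,a,y),0)$ with $y<|W_a|$. Thus $H=\psi\cup B_j$ is a p.r. function.
* The sequence $c_j$ is $m$-convergent for $H$. Otherwise instruction 2 would eventually apply.
* If $y\ge|W_a|$, then $(w(j,a,y),0)\notin\phi_z$. Otherwise instruction 1 would eventually apply.

Now define
$$g_{\tau,a}=\tau\cup\mathrm{graph}(c_j)\cup\{(p,e)\}\cup\{(w(j,a,y),0):y\in\mathbf N\}.$$
Then (a) holds. If $W_a$ is infinite, then $g_{\tau,a}\subseteq\psi$, so $g_{\tau,a}\in M_0\subseteq M_m$. If $W_a$ is finite, then $c_j$ is $m$-convergent for $g_{\tau,a}$ by the second conclusion, and $g_{\tau,a}\not\subseteq\phi_z$ by the third. By (2), $g_{\tau,a}\notin M_m$.

The only noneffective step is the choice of $j$. Whether a given sequence is $m$-convergent for $\phi_e$ can be decided by two questions to **HALT**. So $j$ can be found recursively in **HALT**. ∎

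**THEOREM 3.** *Let $M\supseteq M_0$ be identifiable. For every $k$, every set in $\Gamma_k$ is many-one reducible to $\mathrm{Ind}(M)$, and $\mathrm{Ind}(M)\notin\Gamma_k$. Moreover, there is a total* **HALT**-*recursive function $\rho$ such that $\phi_{\rho(k)}$ reduces $Q_k$ to $\mathrm{Ind}(M)$ for every $k$.*

*Proof.* Let $M=M_m$ and fix $k$. Choose disjoint infinite recursive sets $Z_0,\dots,Z_k$ of numbers greater than $2k$, and let $G_0=\emptyset$.

For $t=0,\dots,k$ in turn, apply Lemma 3 to $p=2k-t$, $G=G_t$ and $Z=Z_t$. Call the resulting function $G_{t+1}$ and the resulting family $g^t_{\tau,a}$. The lemma is applicable, since by induction
$$\mathrm{Dom}(G_t)\subseteq\{x:2k-t<x\le2k\}\cup Z_0\cup\dots\cup Z_{t-1}.$$

Given $x=\langle u,a\rangle$, we enumerate $\phi_{r(x)}$ in phases. Phase $0$ enumerates $g^0_{\emptyset,a}$. A phase $t<k$ ends when we discover that $|W_u|>t$. The finite function $\tau$ enumerated up to that moment is contained in $G_{t+1}$ by Lemma 3(a). Phase $t+1$ then enumerates $g^{t+1}_{\tau,a}$, which extends $\tau$.

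The last phase is $t=\min(|W_u|,k)$, and $\phi_{r(x)}=g^t_{\tau,a}$ for some finite $\tau\subseteq G_t$. The numbers $2k-t$ and $t$ have the same parity. So Lemma 3(b) and (c) give
$$x\in Q_k\iff r(x)\in\mathrm{Ind}(M).$$
By the last clause of Lemma 3, an index $\rho(k)$ of $r$ can be found from $k$ recursively in **HALT**.

Every set in $\Gamma_k$ reduces to $Q_k$, and hence to $\mathrm{Ind}(M)$. If $\mathrm{Ind}(M)$ were in $\Gamma_k$, its complement would be in $\Gamma_{k+1}$ and would therefore reduce to $\mathrm{Ind}(M)$. This contradicts (1). ∎

If $h$ is bounded by $k$, then $\Gamma_h\subseteq\Gamma_k$. Theorems 1 and 3 thus determine exactly which nondecreasing $h$ give an upper bound.

**COROLLARY 2.** *For a nondecreasing recursive function $h$ the following are equivalent.*

(a) *Every identifiable set is included in an identifiable set with index set in $\Gamma_h$.*

(b) *$M_0$ is included in an identifiable set with index set in $\Gamma_h$.*

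(c) *$h$ is unbounded.*

One might still hope for an identifiable superset of $M_0$ that is simplest with respect to many-one reducibility. The next theorem shows that there is none.

**THEOREM 4.** *For every identifiable $M\supseteq M_0$ there is a sharply identifiable $M'\supseteq M$ with $\mathrm{Ind}(M)\not\le_m\mathrm{Ind}(M')$.*

*Proof.* Let $M=M_m$, and take $\rho$ from Theorem 3. Let $b(k)$ be the maximum of $0$ and all defined values
$$\phi_l(\langle l,\rho(2l+1)\rangle),\qquad l\le k.$$
Then $b$ is nondecreasing and **HALT**-recursive. Put $M'=M_{m_b}\supseteq M$, and write $\mathrm{Ind}(M')=F-E$ as in Lemma 1(b). Define the index sets
$$U_k=\{i:\kappa_m(\phi_i)<k\},\qquad T_k=F-(E\cap U_k).$$

If $i\in E$ and $i\le b(k)$, then
$$b(\kappa_m(\phi_i))\le\lambda_b(\phi_i)<i\le b(k),$$
and so $i\in U_k$. Therefore
$$i\in T_k\iff i\in\mathrm{Ind}(M')\qquad\text{for all }i\le b(k). \tag{4}$$

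By Lemma 2(b), $U_k$ is $2k$-r.e., uniformly in $k$. Since $U_k\subseteq F$, we have $T_k\triangle U_k=(E\cap U_k)\cup(F-U_k)$, which is in $\Sigma_2$ uniformly in $k$. Hence $\overline{T_k}\in\Gamma_{2k+1}$ uniformly, and there is a recursive $q$ with
$$i\notin T_k\iff q(k,i)\in Q_{2k+1}.$$

Suppose that a recursive function $r$ reduces $\mathrm{Ind}(M)$ to $\mathrm{Ind}(M')$. By the recursion theorem with parameters there is a recursive $\iota$ such that the p.r. function
$$\theta(\langle k,n\rangle)=r\big(\phi_n(q(k,\iota(k,n)))\big)$$
satisfies $\phi_{\iota(k,n)}=\phi_{\theta(\langle k,n\rangle)}$ whenever $\theta(\langle k,n\rangle)$ is defined.

Let $k$ be an index of $\theta$, and put $n=\rho(2k+1)$ and $i=\iota(k,n)$. Since $\phi_n$ is total, $i'=\theta(\langle k,n\rangle)$ is defined. We have $\phi_{i'}=\phi_i$, and $i'\le b(k)$ by the definition of $b$. Using (4), we get
$$\begin{aligned}
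i\notin T_k&\iff q(k,i)\in Q_{2k+1}\\
&\iff\phi_n(q(k,i))\in\mathrm{Ind}(M)\\
&\iff i'\in\mathrm{Ind}(M')\\
&\iff i'\in T_k\\
&\iff i\in T_k,
\end{aligned}$$
a contradiction. ∎

## Sets of Total Functions

The proof of Theorem 3 adds arguments below those already used, and so depends on partial functions. In this section we show that a smaller bound holds if only total functions have to be included.

For a function $\sigma$ with domain $\{0,\dots,n-1\}$, called a *segment*, we write $m[\sigma]$ for $m[\langle(0,\sigma(0)),\dots,(n-1,\sigma(n-1))\rangle]$. We treat segments as strings of values.

**THEOREM 5.** (a) *If $M\subseteq\mathbf R$ is included in an identifiable set, then it is included in a sharply identifiable set whose index set has the form $S\triangle U$ with $S\in\Sigma_2$ and $U\in\Pi_1$.*

(b) *The set $L_1=L_0\cap\mathbf R$ is included in an identifiable set, but in none whose index set has the form $S\triangle V$ with $S\in\Sigma_2$ and $V\in\Sigma_1$.*

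*Proof.* (a) Let $M\subseteq M_m$, and define
$$\lambda(f)=\sup\{m[\sigma]:\sigma\text{ is a segment and }\sigma\subseteq f\}.$$
This is a limit functional, with $\hat\lambda(c)=\lambda(\mathrm{graph}(c))$. For $f\in M$, the value $\lambda(f)$ is finite and is at least the final conjecture of $m$ on the increasing enumeration of $f$. So the machine $m'$ of Lemma 1 identifies every $f\in M$. The set $U=\{i:\lambda(\phi_i)<i\}$ is in $\Pi_1$, and Lemma 1(c) gives $\mathrm{Ind}(M_{m'})\triangle U\in\Sigma_2$.

(b) By Theorem 2, $L_0$ is an identifiable superset of $L_1$. Let $L_1\subseteq M_m$, and suppose that $\mathrm{Ind}(M_m)=S\triangle V$ with $S\in\Sigma_2$ and $V\in\Sigma_1$. We reach a contradiction in three steps.

*Step 1. From a finite function $\tau$ and a number $a$ we can compute an index of a total $g_{\tau,a}\supseteq\tau$ such that $g_{\tau,a}\in M_m$ if and only if $W_a$ is finite.*

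By the recursion theorem and padding, every segment has an extension in $L_1$: append a sufficiently large index of the resulting function, followed by zeros. Applying this to $\sigma0$ and $\sigma1$, we see that every segment $\sigma$ has two different extensions in $L_1$. Hence there is a segment $\sigma'\supset\sigma$ with $m[\sigma']\ne m[\sigma]$, and it can be found by search.

We build $g=g_{\tau,a}$ using the recursion theorem. To *mark* a segment means to append an index of $g$ that exceeds all earlier values. Start with a segment extending $\tau$, and mark it. At stage $s$, append $0$ if $W_{a,s+1}=W_{a,s}$. Otherwise pass from the current segment $\sigma$ to some $\sigma'$ as above, and mark it.

If $W_a$ is finite, the last mark is the largest value of $g$, so $g\in L_1$. If $W_a$ is infinite, $m$ diverges on the increasing enumeration of $g$.

*Step 2. $\mathrm{Ind}(M_m)\in\Sigma_2$.*

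Choose a recursive $\alpha$ such that $W_{\alpha(i)}$ is finite exactly if $i\in S$. Given $j$, use the recursion theorem to compute an index $i=i(j)$ that behaves as follows. It enumerates $\phi_j$ until $i$ appears in $V$. If this happens, and $\tau$ is the finite function enumerated by then, it continues by enumerating $g_{\tau,\alpha(i)}$.

If $i\in V$, Step 1 gives $i\in\mathrm{Ind}(M_m)\iff i\in S$. This contradicts $\mathrm{Ind}(M_m)=S\triangle V$. So $i\notin V$ and $\phi_i=\phi_j$. Consequently $j\in\mathrm{Ind}(M_m)\iff i(j)\in S$.

*Step 3. $\mathrm{Ind}(M_m)\notin\Sigma_2$.*

We adapt the diagonalization against self-describing functions of Blum and Blum (1975). Suppose that $\beta$ is recursive and that $j\in\mathrm{Ind}(M_m)$ exactly if $W_{\beta(j)}$ is finite. By the recursion theorem we construct $f=\phi_e$ with $e\ge1$, $f(0)=e$, and all other values in $\{0,1\}$. If $f$ is total, it belongs to $L_1$.

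The construction proceeds in stages. Let $\sigma$ be the segment defined at the beginning of a stage, let $z=m[\sigma]$, and compute an index $j$ of $\sigma0^\infty$. Dovetail the following three activities.

1. Whenever a new element appears in $W_{\beta(j)}$, append one $0$ to $f$.
2. Search for $n$ with $m[\sigma0^n]\ne z$. If one is found, append zeros until $f$ properly extends $\sigma0^n$, and end the stage.
3. Search for an $x$ at which $f$ is still undefined and $\phi_z(x)$ is defined. If one is found, give $f(x)$ a value in $\{0,1\}$ different from $\phi_z(x)$, fill the gap below $x$ with zeros, and end the stage.

Suppose that some stage never ends. Then $m[\sigma0^n]=z$ for all $n$. If $W_{\beta(j)}$ is infinite, then $f=\sigma0^\infty$ is total and lies in $L_1\subseteq M_m$, contrary to the choice of $\beta$. If $W_{\beta(j)}$ is finite, then $\sigma0^\infty\in M_m$, so $\phi_z$ is total. In that case activity 1 acts only finitely often, and activity 3 ends the stage, which is again a contradiction.

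So all stages end, and $f\in L_1$. For the segment $\sigma$ at the beginning of any stage, either $m$ changes its conjecture on $f$ after $\sigma$, or $\phi_{m[\sigma]}\ne f$. Thus $m$ does not identify $f$, contrary to $L_1\subseteq M_m$.

Steps 2 and 3 contradict each other. ∎

The index sets in Theorem 5(a) lie in $\Gamma_2$. By Theorem 3, no class $\Gamma_k$ suffices once partial functions have to be included.
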